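# Tight Sampling Bounds for Nuclear Norm Regularization with Absolute and Hinge Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust low-rank approximation and link prediction both minimize a non-smooth entrywise loss plus $\lambda$ times the nuclear norm of an $m\times n$ matrix, $m\le n$. The SVD-free stochastic method of Xiao, Li, Yang and Zhang solves such problems at an $O(1/\sqrt T)$ rate. We determine how far this rate can be improved when each iteration samples one entry. Let $\kappa=1/(\lambda\sqrt{mn})$, and suppose the average loss at zero is at most one. For the absolute and hinge losses with $4\le\kappa\le\sqrt m$, the minimax error in the regularized objective after $T$ uniform samples is
$$\Theta\left(\min\left\{1,\ \frac{\kappa^2 n}{T}+\frac{\kappa^2}{\sqrt T}\right\}\right).$$
Thus the optimal rate is $1/T$ until $T=n^2$, with no smoothness, margin or incoherence assumption. For a fixed data matrix, any $\kappa\ge4$ and small $\epsilon$, reading $\Theta(\min\{mn,\kappa^2n/\epsilon\})$ entries is necessary and sufficient for expected error $\epsilon$, even if the entries are chosen adaptively. The best previous bound we know is $O(\kappa^2n\log n/\epsilon^2)$. Our bounds hide only absolute constants. They count samples, not arithmetic operations.

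## 1 Introduction

A standard way to fit a low-rank matrix to data is to solve
$$\min_{A\in\mathbb R^{m\times n}}F(A)=f(A)+\lambda\|A\|_*,\tag{1}$$
where $f$ is convex and $m\le n$. Following [Xiao *et al.*, 2017], we allow $f$ to be non-smooth and assume $f\ge0$ and $f(0)\le C$. Every minimizer $A_*$ then satisfies $\lambda\|A_*\|_*\le C$.

Xiao *et al.* turn (1) into a convex-concave problem. Their stochastic algorithm, SECONE-S, converges at an $O(1/\sqrt T)$ rate, and they note that this is unimprovable for general non-smooth losses. Their two applications have more structure, because the loss is an average over entries:
$$f(A)=\frac1{mn}\sum_{i,j}\ell(A_{ij};Y_{ij}).\tag{2}$$
A stochastic subgradient of (2) is obtained by reading one entry. This paper asks how small the error $F(\widehat A)-F(A_*)$ can be after $T$ entries have been read.

For a 1-Lipschitz loss, the answer depends on
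$$\kappa=\frac1{\lambda\sqrt{mn}}.$$
Subgradients of $f/\lambda$ have Frobenius norm at most $\kappa$, so the optimality condition gives $\operatorname{rank}(A_*)\le\kappa^2$. Hence $\kappa\le\sqrt m$ is the range in which this rank bound is informative. If $\kappa\le1$, the zero matrix is optimal.

We prove three results, stated here for $C=1$. First, for the absolute and hinge losses with $\kappa\ge4$, an algorithm that adaptively reads $T$ entries has worst-case error $\Omega(\min\{1,\kappa^2n/T\})$, as long as $T$ is below a small constant fraction of $mn$. Second, if the labels are random and $4\le\kappa\le\sqrt m$, the bound extends to every $T$ and gains a term $\kappa^2/\sqrt T$. Third, a barrier method on the dual variable attains error $O(\kappa^2n/T+\kappa^2/\sqrt T)$ for every convex 1-Lipschitz loss. So the order $1/\sqrt T$ is optimal only once $T$ reaches $n^2$, which is at least the number of entries.

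The two terms have different origins. Noise raises the leading singular values of a matrix by a second-order amount. The optimum profits from this rise, while an algorithm that has not seen the noise cannot, and this gives $\kappa^2n/T$. A first-order effect occurs along the flat faces of the nuclear norm. The relevant faces have dimension of order $\kappa^4$, and this gives $\kappa^2/\sqrt T$.

**Applications** The results cover the following problems.

- **Robust Low-rank Matrix Approximation:** Here $\ell(a;y)=|a-y|$. The upper bound holds for every real matrix $Y$ whose mean absolute entry is at most $C$, however large the individual outliers are.
- **Link Prediction:** Here $\ell(a;y)=[1-ya]_+$ with $y\in\{-1,0,1\}$, where $0$ marks a pair without a label. The upper bound also allows an $\ell_1$ regularizer, which can be absorbed into $\ell$. The lower bounds concern the problem without that regularizer and without a symmetry requirement on $Y$.

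## 2 Related Work

We first review optimization methods for (1), and then results on learning a matrix from few entries.

### 2.1 Nuclear-norm Regularized Problems

For (2), the guarantee of SECONE-S [Xiao *et al.*, 2017, Theorem 2] is no smaller than $\|A_*\|_F/\sqrt T$. With the absolute loss, $\kappa>1$ and the all-ones data matrix, this equals $\sqrt{mn/T}$. The guarantee is therefore vacuous for $T<mn$. Later methods for non-smooth low-rank problems reduce the cost of projections or singular vectors [Garber and Kaplan, 2019; Thekumparampil *et al.*, 2020]. For general Lipschitz losses, the latter keeps the $1/\sqrt T$ dependence on the number of stochastic subgradients.

Regularized objectives are known to converge at a $1/T$ rate when the regularizer is strongly convex [Sridharan *et al.*, 2008]. The nuclear norm is not strongly convex, and Theorem 2 shows that a $1/T$ rate cannot hold for it at all sample sizes.

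### 2.2 Learning from Sampled Entries

The best bound we know under our assumptions comes from the Rademacher complexity of the nuclear norm ball [Srebro and Shraibman, 2005; Foygel and Srebro, 2011]. For the ball of radius $C/\lambda$, it gives error $O(C\kappa\sqrt{n\log n/T})$. For $C=1$ and $T\le n^2$, our bound is the square of this one, without the logarithm.

Fast rates for Lipschitz losses appear in [Elsener and van de Geer, 2018; Alquier *et al.*, 2019]. They need a margin or Bernstein condition, and they concern the unpenalized risk with $\lambda$ tuned to $T$. We impose no such condition, and we measure error in the objective (1) for the given $\lambda$. Query bounds of order $nk/\epsilon$ are known for rank-$k$ approximation of positive semidefinite matrices in Frobenius norm [Musco and Woodruff, 2017; Bakshi *et al.*, 2020]. Here the data matrix needs no such structure.

Our proofs borrow several ideas. The algorithm resembles regularized dual averaging [Xiao, 2010]. It uses the local norm of a log-determinant barrier [Nesterov and Nemirovskii, 1994; Abernethy *et al.*, 2008], and it alternates updates with a movement away from the barrier, as in [Batson *et al.*, 2012]. The second-order rise of singular values is familiar from spiked random matrices [Benaych-Georges and Nadakuditi, 2012]. Lemma 3 adapts the Gaussian projection argument of [Rothvoss, 2017].

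## 3 Main Results

We state the two lower bounds and then the algorithm that matches them. Throughout, $c$ and $K$ denote positive absolute constants, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_2$ is the spectral norm.

### 3.1 The Basic Lower Bound

In the first model the data matrix is fixed. An algorithm chooses entries adaptively, may use randomness and unlimited computation, and outputs an arbitrary matrix $\widehat A$.

**Theorem 1.** *Let $f$ be given by (2) with the absolute or hinge loss. Suppose $\kappa\ge4$ and $1\le T\le c\,mn$. For every algorithm that reads at most $T$ entries, there is $Y\in\{-1,0,1\}^{m\times n}$ such that*
$$\mathbf E[F(\widehat A)]-F(A_*)\ge c\min\left\{1,\frac{\kappa^2n}{T}\right\}.$$

These instances satisfy $f(0)\le1$.

### 3.2 The Stochastic Setting

In the second model, each sample consists of a uniform position $(i,j)$ and a label $y$. The label is drawn from an unknown distribution that depends on the position. Samples are independent, and $f(A)=\mathbf E[\ell(A_{ij};y)]$.

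**Theorem 2.** *Let $\ell$ be the absolute or hinge loss. Suppose $4\le\kappa\le\sqrt m$ and $T\ge1$. For every algorithm that receives $T$ samples, there are label distributions on $\{-1,0,1\}$ such that*
$$\mathbf E[F(\widehat A)]-F(A_*)\ge c\min\left\{1,\ \frac{\kappa^2n}{T}+\frac{\kappa^2}{\sqrt T}\right\}.$$

A sample determines its stochastic subgradient at every point. The theorem therefore applies to SECONE-S and to every other method that uses the same oracle.

### 3.3 A Matching Algorithm

The upper bound holds whenever the stochastic subgradients are spread over all directions.

**Assumption 1.** *The function $f\ge0$ is convex and $f(0)\le C$. At each $A$, the oracle returns $\partial f(A;\xi)$, whose mean is a subgradient of $f$ at $A$, and*
$$\|\partial f(A;\xi)\|_F\le L,\qquad \mathbf E\langle\partial f(A;\xi),D\rangle^2\le\frac{L^2\|D\|_F^2}{mn}\quad\text{for all }D.$$

Uniform entry sampling with an $L$-Lipschitz loss satisfies both inequalities. Under Assumption 1 we put $\kappa=L/(\lambda\sqrt{mn})$, which agrees with the earlier definition when $L=1$.

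Like SECONE-S, the algorithm maintains a dual matrix $U$. We keep $U$ strictly inside the spectral norm ball and compute the primal iterate from it. Set
$$\tau=\frac C\lambda,\qquad N=n+\sqrt T,\qquad\delta=\frac{\kappa^2N}{T},\qquad\beta=\frac\tau N.$$
For $\|U\|_2<1$, let $P=(I-UU^\top)^{-1}$ and $Q=(I-U^\top U)^{-1}$, and define
$$\mathcal A(U)=\beta\left[P-\big((1+\delta)I-UU^\top\big)^{-1}\right]U,$$
$$q(U)=\langle\mathcal A(U),U\rangle,\qquad |H|_U^2=\operatorname{tr}(PHQH^\top).$$
The weights and step sizes are
$$W_t=t(t+1)(t+2)(t+3),\qquad w_t=W_t-W_{t-1},\qquad\theta_t=\frac{w_t}{W_t}=\frac4{t+3}.$$

---
**Algorithm 1** Dual Barrier Method

**Initialize:** $V_1=0\in\mathbb R^{m\times n}$

**for** $t=1$ **to** $T$ **do**

1. Set $U_t=(1-\theta_t)V_t$. If $q(U_t)>2\tau$, scale $U_t$ down so that $\tau\le q(U_t)\le2\tau$.
2. Set $A_t=\mathcal A(U_t)$, sample $\xi_t$, and set $G_t=\partial f(A_t;\xi_t)/\lambda$.
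3. If $\theta_t|G_t|_{U_t}\le1/6$, set $V_{t+1}=U_t-\theta_tG_t$. Otherwise set $V_{t+1}=U_t$.

**Output:** $\widehat A_T=\sum_{t=1}^Tw_tA_t/W_T$

---

The function $q$ increases continuously from zero along rays, so the scaling in Step 1 can be found by bisection. The algorithm computes no singular vectors. It does invert matrices, so we do not claim the $O(mn)$ iteration cost of SECONE-S.

**Theorem 3.** *Under Assumption 1, for all $m\le n$, $\lambda>0$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbf E[F(\widehat A_T)]-F(A_*)\le KC\left(\frac{\kappa^2n}{T}+\frac{\kappa^2}{\sqrt T}\right).$$

The zero matrix has error at most $C$. Theorems 2 and 3 together therefore give the minimax rate stated in the abstract.

**Corollary 1.** *Consider (2) with the absolute or hinge loss, $f(0)\le1$ and $\kappa\ge4$. For $0<\epsilon<c$, the worst-case number of entries that must be read to reach expected error $\epsilon$ is $\Theta(\min\{mn,\kappa^2n/\epsilon\})$.*

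Theorem 1 gives necessity. For sufficiency, let $T=\lceil2K\kappa^2n/\epsilon\rceil$. If $T>mn$, read the whole matrix. Otherwise $1/\sqrt T\le n/T$, and Theorem 3 gives error at most $\epsilon$.

## 4 Theoretical analysis

We prove the theorems in order. The notation of Section 4.3 is independent of that in Sections 4.1 and 4.2.

### 4.1 Proof of Theorem 1

Fix $\sigma>0$. For $M\in[-1,1]^{k\times p}$, let $y_{ij}\in\{-1,1\}$ have mean $M_{ij}$, and define
$$F_M(A)=\frac1{kp}\Big(\sum_{i,j}\mathbf E[\ell(A_{ij};y_{ij})]+\sigma\|A\|_*\Big).$$
This function is affine in $M$.

**Lemma 1.** *Let $\ell$ be the absolute or hinge loss.*

*(a) If all $|A_{ij}|\le1$, then $F_M(A)=1-(\langle M,A\rangle-\sigma\|A\|_*)/(kp)$.*

*(b) If $D$ is diagonal with entries in $[0,1]$ and $\|DM\|_2\le\sigma$, then for every $A$,*
$$F_M(A)\ge1-\frac1{kp}\sum_{i,j}(1-D_{ii})|M_{ij}|.$$

*Proof.* For $y=\pm1$ and $|a|\le1$, both losses equal $1-ya$. This proves (a).

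For arbitrary $a$, both losses are at least $1-ya$. They are also at least $1-y\bar a$, where $\bar a$ is $a$ clipped to $[-1,1]$. The expected loss at $(i,j)$ is thus at least $1-M_{ij}A_{ij}$ and at least $1-|M_{ij}|$. Combine these bounds with weights $D_{ii}$ and $1-D_{ii}$, sum, and use $\langle DM,A\rangle\le\sigma\|A\|_*$. ∎

Part I constructs a $k\times p$ instance in which a constant fraction of the entries must be read. Part II embeds it in an $m\times n$ matrix.

**Part I:** Let $d$ be a power of two that divides $k$ and $p$. Split the $k$ rows into $d$ equal consecutive groups.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1/16]$ with the following property. Suppose $k\le2\eta p$, $T\le2\eta kp$ and $\sigma=\mu\sqrt{kp/d}$ with $0<\mu\le1/2$. Suppose also that $\mu\ge1/8$ or $k=d$. Then there are a random sign matrix $Z$ and a matrix $A^\circ=A^\circ(Z)$, whose rows agree within each group, such that*
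$$\mathbf E[F_Z(A')-F_Z(A^\circ)]\ge\frac d{8k}$$
*for the output $A'$ of any algorithm that reads at most $T$ entries of $Z$.*

*Proof.* Let $H$ be a $d\times d$ Hadamard matrix. Form $B$ by replacing each entry of $\mu H$ with a constant block of size $(k/d)\times(p/d)$. Then $B=\sigma SR^\top$, where the columns of $S\in\mathbb R^{k\times d}$ are the normalized indicators of the row groups, and $R\in\mathbb R^{p\times d}$ has orthonormal columns. Let $Z$ have independent sign entries with mean $B$. The entries of $\Xi=Z-B$ have variance $v=1-\mu^2\ge3/4$ and magnitude at most $3/2$.

Take $A^\circ=SS^\top Z$. Its entries are averages of signs, so Lemma 1(a) applies. With $x=\|S^\top Z\|_F$,
$$\langle Z,A^\circ\rangle-\sigma\|A^\circ\|_*\ge x^2-\sigma\sqrt d\,x\ge\frac{x^2-\sigma^2d}{2}.$$
Since $\mathbf E[x^2]=\sigma^2d+vdp$, we obtain
$$\mathbf E[F_Z(A^\circ)]\le1-\frac{3d}{8k}.\tag{3}$$

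Next, fix the random choices of the algorithm, and let $\mathcal T$ be its transcript. Given $\mathcal T$, the unread entries remain independent with their original laws. Hence $M=\mathbf E[Z\mid\mathcal T]=B+\Delta$, where $\Delta$ equals $\Xi$ on the entries read and is zero elsewhere. By affinity, $\mathbf E[F_Z(A')]=\mathbf E[F_M(A')]$.

If $\mu<1/8$, then $k=d$, and Lemma 1(b) with $D=0$ gives
$$F_M(A')\ge1-\mu-\frac T{kp}\ge\frac34.$$
Together with (3), this proves the claim in that case.

Now suppose $\mu\ge1/8$. Since $B(I-RR^\top)=0$,
$$MM^\top=(MR)(MR)^\top+\Delta(I-RR^\top)\Delta^\top\preceq\|MR\|_2^2I+\Delta\Delta^\top.$$
We bound the two terms by quantities whose laws do not depend on the algorithm. Jensen's inequality gives $\|MR\|_2^2\le\mathbf E[\|ZR\|_2^2\mid\mathcal T]$, and $ZR=\sigma S+\Xi R$ gives
$$\|ZR\|_2^2\le\sigma^2+2\sigma\|S^\top\Xi R\|_2+\|\Xi R\|_2^2.$$
Write $\operatorname{off}(\cdot)$ for the off-diagonal part of a matrix. By conditional independence,
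$$\operatorname{off}(\Delta\Delta^\top)=\mathbf E[\operatorname{off}(\Xi\Xi^\top)\mid\mathcal T].$$
Let $\nu_i=(\Delta\Delta^\top)_{ii}$, so that $\sum_i\nu_i\le9T/4$, and let
$$\zeta=\mathbf E\left[2\sigma\|S^\top\Xi R\|_2+\|\Xi R\|_2^2+\|\operatorname{off}(\Xi\Xi^\top)\|_2\ \middle|\ \mathcal T\right].$$
We have shown that
$$MM^\top\preceq\operatorname{diag}(\sigma^2+\zeta+\nu_i).\tag{4}$$

For fixed unit vectors $a$ and $b$, the variable $a^\top\Xi b$ is subgaussian with an absolute constant. The standard net bound therefore gives $\mathbf E\|S^\top\Xi R\|_2=O(\sqrt d)$ and $\mathbf E\|\Xi R\|_2^2=O(k)$. The columns of $\Xi/\sqrt v$ are independent, centered, isotropic and subgaussian, and $k\le p$. For such columns, $\mathbf E\|\Xi\Xi^\top-vpI\|_2=O(\sqrt{kp})$ [Vershynin, 2018, Theorem 4.6.1]. Deleting the diagonal at most doubles this norm. As $\sigma\sqrt d\le\sqrt{kp}$, it follows that $\mathbf E[\zeta]\le K\sqrt{kp}$.

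Choose $D_{ii}=(1+(\zeta+\nu_i)/\sigma^2)^{-1/2}$. Then $\|DM\|_2\le\sigma$ by (4), and $1-D_{ii}\le(\zeta+\nu_i)/(2\sigma^2)$. Lemma 1(b) yields
$$\mathbf E[F_M(A')]\ge1-\frac{d}{2\mu^2k}\left(K\sqrt{\frac kp}+\frac{9T}{4kp}\right)\ge1-\frac{32d}{k}\left(K\sqrt{2\eta}+\frac{9\eta}2\right).$$
For small enough $\eta$, the right side is at least $1-d/(8k)$. Comparing with (3) completes the proof. ∎

**Part II:** Assume $1\le T\le\eta^2mn/4$, which implies $\eta n\ge1$. Put $k_0=\min\{m,\lfloor\eta n\rfloor\}$, so that $k_0\ge\eta m/2$. Let $d$ be the largest power of two not exceeding $\min\{\kappa^2/16,k_0\}$, and set
$$p=d\lfloor n/d\rfloor\ge\frac n2,\qquad k=d\left\lceil\frac T{\eta dn}\right\rceil.$$
Either $k=d$, or $k\le2T/(\eta n)\le\eta m/2$. In both cases $k\le k_0\le2\eta p$ and $T\le2\eta kp$.

Given $Z$, let $Y$ consist of $r=\lfloor m/k\rfloor$ vertically stacked copies of $Z$, padded with zeros. The copies fill a fraction $\alpha=rkp/(mn)\ge1/4$ of the matrix. Reading one entry of $Y$ requires at most one entry of $Z$.

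Given $\widehat A$, let $A'$ be the average of its $r$ corresponding blocks. Then $\|A'\|_*\le\|\widehat A\|_*/\sqrt r$. The loss on each padded entry is minimized at zero, so convexity gives
$$F(\widehat A)-F(0)\ge\alpha\,(F_Z(A')-1),\qquad\text{with }\ \sigma=\frac{\sqrt{kp}}{\kappa\sqrt\alpha}.\tag{5}$$
Equality holds when $\widehat A$ consists of $r$ copies of $A'$ padded with zeros.

This value of $\sigma$ corresponds to $\mu=\sqrt d/(\kappa\sqrt\alpha)\le1/2$. If $k>d$, then $2d\le k_0$, so the maximality of $d$ forces $d>\kappa^2/32$, and hence $\mu>1/8$. Lemma 2 therefore applies. By (5), the expected error is at least $d/(32k)$.

If $k=d$, this is a constant. Otherwise,
$$\frac dk\ge\frac{\eta dn}{2T}\ge\frac{\eta\kappa^2n}{64T}.$$
Some realization of $Y$ has at least the average error, which proves Theorem 1. ∎

### 4.2 Proof of Theorem 2

We treat two ranges of $T$ separately.

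**Part I:** Suppose $T\le\eta^2n^2/4$. Then $\kappa^2n/T$ dominates $\kappa^2/\sqrt T$. We reuse the preceding construction, but random labels now allow $k$ to exceed $m$.

Take $k_0=\lfloor\eta n\rfloor\ge\eta n/2$, and define $d$, $p$ and $k$ as before. Again $k\le k_0$, and also $d\le\kappa^2/16\le m$. Split the first $d\lfloor m/d\rfloor$ rows of the $m\times n$ matrix into $d$ groups of size $r=\lfloor m/d\rfloor$. At a position $(i,j)$ with $i$ in group $a$ and $j\le p$, the label is $Z_{i'j}$, where $i'$ is uniform in the $a$-th row group of $Z$. All other labels are zero. A sample can be simulated by reading at most one entry of $Z$.

Given $\widehat A$, define $A'\in\mathbb R^{k\times p}$ by setting each row of group $a$ to the average of the rows of $\widehat A$ in group $a$, restricted to the first $p$ columns. Then $\|A'\|_*\le\sqrt{k/(rd)}\,\|\widehat A\|_*$. So (5) holds with $\alpha=rdp/(mn)\ge1/4$. Equality is attainable for every $A'$ whose rows agree within groups, and in particular for $A^\circ$. The rest of the argument is unchanged and gives error $\Omega(\min\{1,\kappa^2n/T\})$.

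**Part II:** Suppose $T>\eta^2n^2/4$. It now suffices to prove a bound of order $\kappa^2/\sqrt T$. Extra samples can only help, so at the cost of a constant factor we assume $T\ge n^2$.

We need to know that a flat face of the nuclear norm remains wide when its entries are required to be bounded.

**Lemma 3.** *Let $H$ be a $d\times d$ Hadamard matrix, and let*
$$\mathcal K=\Big\{HW:\ W=W^\top,\ \|W\|_2\le1,\ \max_{i,j}|(HW)_{ij}|\le1\Big\}.$$
*If $\Xi$ has independent uniform sign entries, then $\mathbf E\sup_{J\in\mathcal K}\langle\Xi,J\rangle\ge c_0d^2$ for an absolute constant $c_0>0$.*

*Proof.* Let $g$ be a standard Gaussian $d\times d$ matrix. Let $g'$ be its orthogonal projection onto the subspace $\{HW:W=W^\top\}$, whose dimension is at least $d^2/2$. Then $\mathbf E\|g'\|_F\ge d/2$, each entry of $g'$ has variance at most one, and $\mathbf E\|g'\|_2\le\mathbf E\|g\|_2\le2\sqrt d$.

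The Gaussian correlation inequality [Royen, 2014] states that the centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. For a large absolute constant $a$, it gives
$$\Pr(g'\in a\mathcal K)\ge(1-2/a)\big(1-2e^{-a^2/2}\big)^{d^2}\ge e^{-d^2/32}.$$
The Frobenius distance $\varphi$ from $g'$ to $a\mathcal K$ is a 1-Lipschitz function of $g$. Gaussian concentration gives $\Pr(\varphi=0)\le e^{-(\mathbf E\varphi)^2/2}$, so $\mathbf E\varphi\le d/4$.

Let $J$ be the point of $a\mathcal K$ nearest to $g'$. Since $0\in a\mathcal K$, we have $\langle g,J\rangle=\langle g',J\rangle\ge\|J\|_F^2$. Also $\mathbf E\|J\|_F\ge\mathbf E\|g'\|_F-\mathbf E\varphi\ge d/4$. Hence
$$\mathbf E\sup_{J\in\mathcal K}\langle g,J\rangle\ge\frac{d^2}{16a}.$$

Finally, write $g_{ij}=\Xi_{ij}|g_{ij}|$ and split $|g_{ij}|$ at a level $b$. The contraction principle and the entrywise bound on $\mathcal K$ give
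$$\mathbf E\sup_{J\in\mathcal K}\langle g,J\rangle\le b\,\mathbf E\sup_{J\in\mathcal K}\langle\Xi,J\rangle+d^2\,\mathbf E[|g_{11}|-b]_+.$$
Choose the constant $b$ so that the last expectation is at most $1/(32a)$. ∎

Let $d$ be the largest power of two not exceeding $\kappa^2/16$. Form a $d\times d$ grid of blocks of size $\lfloor m/d\rfloor\times\lfloor n/d\rfloor$. We use one label distribution per block and zero labels outside the grid. Averaging $\widehat A$ over each block gives a $d\times d$ matrix $A'$. As in (5), this reduces the problem to one with $k=p=d$, $\alpha\ge1/4$ and $\sigma=\mu\sqrt d$, where
$$\mu=\frac{\sqrt d}{\kappa\sqrt\alpha}\in[1/6,1/2].$$

Let the labels in the grid be signs with mean matrix $Z=\mu H+h\Xi$. Here $\Xi$ has independent uniform sign entries, and $h=\eta'd/\sqrt T$ for a small constant $\eta'\le1/4$. Since $T\ge d^2$, all means lie in $[-3/4,3/4]$.

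For $HW\in\mathcal K$, the matrix $A=H(I+W)/2$ has entries in $[-1,1]$. Because $I+W\succeq0$, it satisfies $\sigma\|A\|_*=\langle\mu H,A\rangle$. Lemmas 1(a) and 3 give
$$\mathbf E\big[\min_AF_Z(A)\big]\le1-c_0h/2.\tag{6}$$

To bound what the algorithm achieves, let $\Delta$ be the posterior mean of $\Xi$, and let $N_{ab}$ be the number of samples in block $(a,b)$. Given these counts, the entries of $\Delta$ are independent, centered and bounded by one. Let $P_\pm$ be the laws of the labels in that block under $\Xi_{ab}=\pm1$. Then
$$\mathbf E[\Delta_{ab}^2\mid N_{ab}]=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathrm{KL}(P_+\|P_-)\le10h^2N_{ab}.$$
The last step bounds the divergence of one label by its $\chi^2$ divergence, which is at most $64h^2/7$.

For a matrix with independent centered entries, [Latała, 2005] proves
$$\mathbf E\|\Delta\|_2\le K\Big(\max_a\big(\textstyle\sum_b\mathbf E\Delta_{ab}^2\big)^{1/2}+\max_b\big(\sum_a\mathbf E\Delta_{ab}^2\big)^{1/2}+\big(\sum_{a,b}\mathbf E\Delta_{ab}^4\big)^{1/4}\Big).$$
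Each row sum of the counts has mean and variance at most $T/d$. The expected largest row sum is therefore at most $T/d+\sqrt T\le2T/d$, and the same holds for columns. Apply Latała's bound conditionally on the counts, use $\Delta_{ab}^4\le\Delta_{ab}^2$, and average:
$$\mathbf E\|\Delta\|_2\le K\left(2\sqrt{20h^2T/d}+(10h^2T)^{1/4}\right)\le11K\sqrt{\eta'd}.$$

The posterior mean of $Z$ is $M=\mu H+h\Delta$. Lemma 1(b) with $D=\frac{\sigma}{\sigma+h\|\Delta\|_2}I$ gives
$$\mathbf E[F_Z(A')]=\mathbf E[F_M(A')]\ge1-\frac{h\,\mathbf E\|\Delta\|_2}{\sigma}\ge1-66K\sqrt{\eta'}\,h.$$
Choose $\eta'$ so that $66K\sqrt{\eta'}\le c_0/4$. By (6), the expected error in the original problem is at least $\alpha c_0h/4=\Omega(\kappa^2/\sqrt T)$. ∎

### 4.3 Proof of Theorem 3

The map $\mathcal A$ is the gradient of the non-negative potential
$$\Phi(U)=\frac\beta2\left[\log\det\big((1+\delta)I-UU^\top\big)-\log\det(I-UU^\top)\right].$$

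**Lemma 4.** *Let $\|U\|_2<1$.*

*(a) $\Phi$ is convex along each ray from the origin.*

*(b) $\|\mathcal A(U)\|_*\le q(U)-\Phi(U)+\beta\delta\operatorname{tr}P$, and $\|\mathcal A(U)\|_*\le\beta\operatorname{tr}P$.*

*(c) $\operatorname{tr}P\le\operatorname{tr}Q\le n+q(U)/\beta+\|U\|_F^2/\delta$.*

*(d) If $|H|_U\le1/6$, then $\|U+H\|_2<1$ and*
$$\Phi(U+H)\le\Phi(U)+\langle\mathcal A(U),H\rangle+4\beta|H|_U^2.$$

*Proof.* Let $s_1,\dots,s_m$ be the singular values of $U$. Then $\Phi(U)=\frac\beta2\sum_i\psi(s_i^2)$, where $\psi(y)=\log(1+\frac\delta{1-y})$ is increasing and convex. This proves (a), and it shows that $\Phi(U)\le\frac12\beta\delta\operatorname{tr}P$.

The matrix $\mathcal A(U)$ has the same singular vectors as $U$. Its singular values are
$$\frac{\beta\delta s_i}{(1-s_i^2)(1+\delta-s_i^2)}\le\frac\beta{1-s_i^2}.$$
This gives the second bound in (b). The first follows from
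$$\|\mathcal A(U)\|_*-q(U)=\sum_i\frac{\beta\delta s_i}{(1+s_i)(1+\delta-s_i^2)}\le\frac{\beta\delta}2\operatorname{tr}P.$$

For (c), we have $\operatorname{tr}Q=\operatorname{tr}P+n-m$ and
$$\operatorname{tr}Q-n=\sum_i\frac{s_i^2}{1-s_i^2}=\frac{q(U)}\beta+\sum_i\frac{s_i^2}{1+\delta-s_i^2}\le\frac{q(U)}\beta+\frac{\|U\|_F^2}\delta.$$

For (d), define
$$R=\begin{pmatrix}I&-U\\-U^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}P&PU\\U^\top P&Q\end{pmatrix},\qquad\Delta=R^{1/2}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}R^{1/2}.$$
Since $0\prec R\preceq2\operatorname{diag}(P,Q)$, we have $\|\Delta\|_F^2\le8|H|_U^2<1/4$. Hence $I-\Delta\succ0$, which is equivalent to $\|U+H\|_2<1$. When $U$ is replaced by $U+H$, the function $-\log\det(I-UU^\top)$ increases by
$$-\log\det(I-\Delta)\le\operatorname{tr}\Delta+\|\Delta\|_F^2\le2\langle PU,H\rangle+8|H|_U^2.$$
The other term of $\Phi$ is the log-determinant of a positive definite block matrix that is affine in $U$. It is concave, so it lies below its tangent. Adding the two bounds proves (d). ∎

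By (d), all $U_t$ and $V_t$ lie in the open spectral norm ball. On that ball,
$$\Gamma(U)=\Phi(U)+\|A_*\|_*-\langle A_*,U\rangle\ge0.$$
Let $B_t=n+2N+\|U_t\|_F^2/\delta$. Since $q(U_t)\le2\tau$, Lemma 4(c) bounds both $\operatorname{tr}P$ and $\operatorname{tr}Q$ at $U_t$ by $B_t$.

**Part I:** We first bound the error in terms of $B_t$. Step 1 of the algorithm accounts for the regularizer, and Step 3 for the loss.

For $t\ge2$, write $U_t=\gamma_tV_t$. Lemma 4(a) gives
$$\Gamma(V_t)\ge\Gamma(U_t)+(\gamma_t^{-1}-1)\big(q(U_t)-\langle A_*,U_t\rangle\big).$$
If no extra scaling occurs, then $\gamma_t^{-1}-1=w_t/W_{t-1}$. Otherwise this coefficient is larger, and $q(U_t)\ge\tau\ge\langle A_*,U_t\rangle$. In both cases we may replace the coefficient by $w_t/W_{t-1}$. Rearranging,
$$W_{t-1}\Gamma(V_t)\ge W_t\Gamma(U_t)+w_t\big(q(U_t)-\Phi(U_t)-\|A_*\|_*\big).$$
For $t=1$, both sides of this inequality are zero. Lemma 4(b) now gives, for all $t$,
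$$w_t(\|A_t\|_*-\|A_*\|_*)\le W_{t-1}\Gamma(V_t)-W_t\Gamma(U_t)+w_t\beta\delta B_t.\tag{7}$$

Let $\mathbf E_t$ denote expectation over $\xi_t$ given the past. By Assumption 1, $\mathbf E_t\langle G_t,D\rangle^2\le\kappa^2\|D\|_F^2$. Summing this over the matrices $D=P^{1/2}e_ie_j^\top Q^{1/2}$ gives
$$\mathbf E_t|G_t|_{U_t}^2\le\kappa^2\operatorname{tr}P\operatorname{tr}Q\le\kappa^2B_t^2.$$
Put $D_t=A_t-A_*$, and let $\chi_t$ be the indicator that Step 3 accepts the update. By Lemma 4(d),
$$\mathbf E_t[\chi_t\langle G_t,D_t\rangle]\le\frac{\Gamma(U_t)-\mathbf E_t\Gamma(V_{t+1})}{\theta_t}+4\beta\theta_t\kappa^2B_t^2.$$

Rejected updates cost a term of the same order. We have $1-\chi_t\le6\theta_t|G_t|_{U_t}$ and $\|D_t\|_F\le\beta B_t+\tau\le\frac32\beta B_t$. By the Cauchy–Schwarz inequality,
$$\mathbf E_t[(1-\chi_t)\langle G_t,D_t\rangle]\le6\theta_t\cdot\kappa B_t\cdot\kappa\|D_t\|_F\le9\beta\theta_t\kappa^2B_t^2.$$
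Since $f(A_t)-f(A_*)\le\lambda\mathbf E_t\langle G_t,D_t\rangle$, we obtain
$$\frac{w_t}\lambda\big(f(A_t)-f(A_*)\big)\le W_t\Gamma(U_t)-W_t\mathbf E_t\Gamma(V_{t+1})+13w_t\beta\theta_t\kappa^2B_t^2.\tag{8}$$

Add (7) and (8), take expectations and sum over $t$. The potential terms telescope, with $W_0=0$ and $\Gamma\ge0$. By convexity of $F$,
$$\mathbf E[F(\widehat A_T)]-F(A_*)\le\frac{\lambda\beta}{W_T}\sum_{t=1}^Tw_t\left(\delta\,\mathbf E[B_t]+13\theta_t\kappa^2\,\mathbf E[B_t^2]\right).\tag{9}$$

**Part II:** It remains to bound the moments of $B_t$. Write $\chi_tG_t=\bar G_t+E_t$, where $\bar G_t=\mathbf E_t[\chi_tG_t]$. Assumption 1 gives
$$\|\bar G_t\|_F\le\kappa,\qquad\|E_t\|_F\le b:=2\kappa\sqrt{mn}.$$
Split $U_t=U_t'+U_t''$ and $V_t=V_t'+V_t''$ into the contributions of the matrices $\bar G_s$ and $E_s$, applying the same scaling factors to both parts. These factors are at most $1-\theta_t$, so $\|U_t'\|_F\le\|V_t'\|_F\le\kappa$ by induction. For the second part,
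$$W_tV_{t+1}''=W_tU_t''-w_tE_t,\qquad W_t\|U_t''\|_F\le W_{t-1}\|V_t''\|_F.$$

If $X$ is fixed and $E$ is centered with $\|E\|_F\le s$, then
$$\mathbf E\|X+E\|_F^4\le\|X\|_F^4+6\|X\|_F^2s^2+4\|X\|_Fs^3+s^4\le(\|X\|_F^2+4s^2)^2.$$
Applying this conditionally at each step and using Minkowski's inequality gives
$$\big(\mathbf E\|U_t''\|_F^4\big)^{1/2}\le\frac{4b^2}{W_t^2}\sum_{s<t}w_s^2\le4b^2\theta_t\le\frac{64\kappa^2mn}t.$$
Now use $\|U_t\|_F^2\le2\kappa^2+2\|U_t''\|_F^2$, together with $T\le N^2$ and $mn\le N^2$:
$$\big(\mathbf E[B_t^2]\big)^{1/2}\le3N+\frac TN\left(2+\frac{128mn}t\right)\le\frac{133NT}t.$$

Finally, $w_t=4t(t+1)(t+2)$, so
$$\sum_{t=1}^T\frac{w_t}t\le\frac{4W_T}{3T},\qquad\sum_{t=1}^T\frac{w_t\theta_t}{t^2}\le24T\le\frac{24W_T}{T^3}.$$
Substituting these bounds into (9) gives
$$\mathbf E[F(\widehat A_T)]-F(A_*)=O\left(\lambda\beta\Big(\delta N+\frac{\kappa^2N^2}T\Big)\right)=O(C\delta).$$
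Since $\delta=\kappa^2n/T+\kappa^2/\sqrt T$, Theorem 3 follows. ∎

## References

[Abernethy *et al.*, 2008] J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

[Alquier *et al.*, 2019] P. Alquier, V. Cottet, and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics*, 47, 2019.

[Bakshi *et al.*, 2020] A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low rank approximation. In *FOCS*, 2020.

[Batson *et al.*, 2012] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

[Benaych-Georges and Nadakuditi, 2012] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 2012.

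[Elsener and van de Geer, 2018] A. Elsener and S. van de Geer. Robust low-rank matrix estimation. *Annals of Statistics*, 46, 2018.

[Foygel and Srebro, 2011] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In *COLT*, 2011.

[Garber and Kaplan, 2019] D. Garber and A. Kaplan. Fast stochastic algorithms for low-rank and nonsmooth matrix problems. In *AISTATS*, 2019.

[Latała, 2005] R. Latała. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133, 2005.

[Musco and Woodruff, 2017] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In *FOCS*, 2017.

[Nesterov and Nemirovskii, 1994] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[Rothvoss, 2017] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46, 2017.

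[Royen, 2014] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

[Srebro and Shraibman, 2005] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.

[Sridharan *et al.*, 2008] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, 2008.

[Thekumparampil *et al.*, 2020] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*, 2020.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Xiao, 2010] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2010.

[Xiao *et al.*, 2017] Y. Xiao, Z. Li, T. Yang, and L. Zhang. SVD-free convex-concave approaches for nuclear norm regularization. In *IJCAI*, 2017.
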